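# The Two-subgradient Extragradient Method and the Rolling Ball Condition: An Answer to a Question of Censor, Gibali and Reich

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2012, Censor, Gibali and Reich asked whether the extragradient method for a monotone Lipschitz variational inequality over $C=\{c\le 0\}$ still converges when both projections are made onto a subgradient half-space. The partial answers known to us need $c$ to have a Lipschitz gradient. We study the unmodified method for any convex $c$ that has a Slater point and is Lipschitz on bounded sets. For compact $C\subset\mathbb R^d$ we prove a dichotomy that depends on $C$ alone. If a ball rolls freely inside $C$, then for each operator and starting point the method converges for all sufficiently small constant steps. If no ball does, then, whichever $c$ describes $C$, there are arbitrarily small steps for which some constant operator of norm one produces a cycle of period two. The first statement also holds in Hilbert spaces, with weak convergence. We further give a step size rule, using no problem constants, under which the method converges on every compact $C\subset\mathbb R^d$ without corners. Finally, for each bound on the step sizes and their total increase, we construct a problem over a box in $\mathbb R^5$ on which every step size sequence within that bound fails.

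## 1 Introduction

Throughout, $H$ denotes a real Hilbert space. Given a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$, the variational inequality problem (VIP) asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

We write $VI(C,A)$ for the set of such points. The problem includes smooth convex minimization, saddle point problems and traffic equilibria. When $A$ is monotone and $L$-Lipschitz, the standard method is that of Korpelevich (1976).

**Algorithm 1.1** *(Extragradient Method)*

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$

If a solution exists, this method converges weakly for every $\lambda\in(0,1/L)$. Each projection, however, is a convex program. Censor et al. (2011) replaced the second one by a projection onto a half-space. Censor et al. (2012) then suggested replacing both, for sets

$$C=\{x\in H: c(x)\le0\} \tag{1.2}$$

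described by a convex function $c$.

**Algorithm 1.2** *(Two-subgradient Extragradient Method (TSEGM))* Given $x_n$ and $\lambda_n>0$, choose any $g_n\in\partial c(x_n)$ and put

$$\begin{cases}C_n=\{x\in H: c(x_n)+\langle g_n,x-x_n\rangle\le0\},\\ y_n=P_{C_n}(x_n-\lambda_nAx_n),\\ x_{n+1}=P_{C_n}(x_n-\lambda_nAy_n).\end{cases} \tag{1.3}$$

They stated the method with a constant step and left its convergence open.

Later work has concentrated on smooth $c$. Cao and Guo (2020) proved weak convergence of an inertial TSEGM when $c'$ is Lipschitz. Related methods were studied by He and Wu (2017) and Ma and Wang (2022). Alakoya and Mewomo (2024) added an anchoring step and a self-adaptive step size, and obtained strong convergence to the minimum-norm solution. They also need $c'$ to be Lipschitz, and their parameters depend on a constant $K_0$ such that $\|Ax\|\le K_0\|c'(x)\|$ on $\partial C$.

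Other methods that avoid $P_C$ use different iterations. Fukushima (1986) combined subgradient half-spaces with vanishing steps for strongly monotone operators. Bello Cruz and Iusem (2012) used an inner loop and averaging, and Díaz Millán (2026) used anchoring together with an additional oracle. Boob et al. (2023) and Wu et al. (2026) work with Lagrange multipliers. Zhang et al. (2024) and Yao et al. (2026) linearize smooth constraints; for the constant-step extragradient variant in the latter paper, the feasibility bound does not tend to zero. None of these results says when (1.3) itself converges.

Some restriction is needed, as the elementary Example 5.1 shows. This leads to the following questions:

*For which sets $C$ and which functions $c$ does the TSEGM converge with a constant step? Where it does not, can another choice of $c$, or a self-adaptive step size, repair it?*

We assume that $c$ has a Slater point and is Lipschitz on bounded sets, and we prove the following.

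1. If a ball rolls freely inside $C$, then for each solvable monotone Lipschitz VIP and each starting point, the TSEGM converges weakly for all sufficiently small constant steps. The function $c$ need not be differentiable, and the subgradients are arbitrary (Theorem 4.5).
2. For compact $C\subset\mathbb R^d$, this condition is also necessary for a step size threshold that is uniform over operators with given bounds. Without it, every description $c$ of $C$ has two-cycles at arbitrarily small steps, for suitable constant operators of norm one (Theorem 4.10).
3. If a compact $C\subset\mathbb R^d$ merely has no corners, the TSEGM converges under a nonincreasing self-adaptive step size that uses no problem constants (Theorem 4.6).
4. With corners, adaptation may not help. For every $\Lambda>0$ there is a problem over a box in $\mathbb R^5$ on which the TSEGM fails for all steps with $\lambda_0+\sum_n(\lambda_{n+1}-\lambda_n)^+\le\Lambda$ (Theorem 5.3).

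Smoothness of the feasible set has been exploited before in projection-free optimization, by Levy and Krause (2019) and Liu and Grimmer (2023), for other algorithms.

Section 2 collects the tools we need. Section 3 states the assumptions and the step size rule. Section 4 proves the first three results, Section 5 contains the examples and the fourth result, and Section 6 concludes.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $t^+=\max\{t,0\}$ and $\rho(x)=\operatorname{dist}(x,C)$. The letter $K$ denotes a positive constant that may change from line to line.

Let $c$ be convex and Lipschitz on bounded sets, with $c(\hat x)<0$. Then $\operatorname{int}C=\{c<0\}$, and the normal cone of $C$ is

$$N_C(p)=\mathbb R_+\partial c(p),\qquad p\in\partial C \tag{2.1}$$

(Bauschke and Combettes 2017). Convexity on the segment $[x,\hat x]$ gives $|c(\hat x)|\rho(x)\le\|x-\hat x\|\,c(x)^+$. Hence for each bounded set $B$ there is $\kappa\in(0,1]$ such that

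$$g\neq0\quad\text{and}\quad c(x)\ge\kappa\|g\|\rho(x)\qquad\text{for }x\in B\setminus\operatorname{int}C,\ g\in\partial c(x). \tag{2.2}$$

Also $c^+\le K\rho$ on $B$.

**Definition 2.1** A ball *rolls freely* inside $C$ if $C=D+r\mathbb B$ for some closed convex set $D$ and some $r>0$. A *corner* of $C$ is a boundary point with more than one outer unit normal. The set $C$ is *uniformly smooth* if the map

$$\nu(x)=\frac{x-P_Cx}{\rho(x)},\qquad x\notin C,$$

has a uniformly continuous extension $\nu:H\to\mathbb B$.

For a uniformly smooth set we fix such an extension and put

$$\omega(t)=t+\sup_{\|x-z\|\le t}\|\nu(x)-\nu(z)\|,\qquad \Omega(t)=t\,\omega(t).$$

The function $\omega$ is nondecreasing and subadditive, so $\omega(st)\le(s+1)\omega(t)$. For $z\notin C$, the vector $\nu(z)$ is the gradient of the convex function $\rho$ at $z$. Therefore, for all $x\in H$ and $z\notin C$,

$$\rho(z)\le\rho(x)+\langle\nu(z),z-x\rangle\le\rho(x)+\langle\nu(x),z-x\rangle+\Omega(\|z-x\|). \tag{2.3}$$

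**Lemma 2.2** *(i) If a ball of radius $r$ rolls freely inside $C$, then $C$ is uniformly smooth, and we may take $\omega(t)\le(1+1/r)t$.*

*(ii) A compact $C\subset\mathbb R^d$ without corners is uniformly smooth.*

*Proof* For (i), take $\nu(x)=P_{\mathbb B}((x-P_Dx)/r)$. Both $P_{\mathbb B}$ and $I-P_D$ are nonexpansive.

For (ii), the unit normal has a closed graph, so it is continuous on the compact set $\partial C$. Its composition with $P_C$ is uniformly continuous outside $\operatorname{int}C$. Extend it over $C$ by Tietze's theorem and compose with $P_{\mathbb B}$. $\square$

The next two lemmas are standard (Bauschke and Combettes 2017).

**Lemma 2.3** (Minty) *Let $A:H\to H$ be monotone and continuous. A point $p\in C$ solves (1.1) if and only if $\langle Aq,q-p\rangle\ge0$ for all $q\in C$. Moreover, $x_k\rightharpoonup x$ and $Ax_k\to0$ imply $Ax=0$.*

**Lemma 2.4** (Opial) *Let $S\ne\emptyset$ contain all weak cluster points of $\{x_n\}$, and let $\|x_n-p\|$ converge for each $p\in S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

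We shall also use the fact that a nonnegative sequence converges if its increases are summable.

**Lemma 2.5** (Alexandrov; see Evans and Gariepy 1992, Sections 6.3–6.4) *A convex function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point. Its distributional Hessian is a positive semidefinite matrix measure, and the density of the absolutely continuous part is the pointwise Hessian.*

For $y\in\mathbb R^d$ put

$$\Gamma(y)=\{g:\ \langle g,z-y\rangle\le c(z)\text{ for all }z\}.$$

This set is empty if $c(y)<0$ and equals $\partial c(y)$ if $c(y)=0$. If $c(y)>0$, it is the $\varepsilon$-subdifferential of $c$ at $y$ for $\varepsilon=c(y)$. The usual formula for its support function then reads as follows.

**Lemma 2.6** (Rockafellar 1970, Section 23) *If $c(y)>0$, then for all $\tau\in\mathbb R^d$,*

$$\max_{g\in\Gamma(y)}\langle g,\tau\rangle=\inf_{s>0}\frac{c(y+s\tau)}s.$$

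## 3 Proposed Method

The following conditions are in force from now on.

**Assumption 3.1**

1. The set $C$ is given by (1.2), where $c:H\to\mathbb R$ is convex and Lipschitz on bounded sets, and $c(\hat x)<0$ for some $\hat x$.
2. The operator $A:H\to H$ is monotone and $L$-Lipschitz, and $VI(C,A)\neq\emptyset$.

We leave the iteration (1.3) unchanged. Write

$$\delta_n=\|x_n-y_n\|,\qquad S_n=\sum_{k=0}^n\delta_k^2,\qquad S_{-1}=0,$$

and consider the test

$$\lambda_n\|Ax_n-Ay_n\|\le\tfrac12\delta_n, \tag{3.1}$$

which holds whenever $\lambda_n\le1/(2L)$. The steps will be either constant or generated by the next rule.

**Algorithm 3.2**

**Step 0.** Choose $x_0\in H$ and $\lambda_0>0$. Put $\beta_0=\sqrt{\lambda_0}$ and $n=0$.

**Step 1.** Compute $y_n$ and $x_{n+1}$ by (1.3).

**Step 2.** Compute

$$\beta_n'=\beta_n+\frac{\delta_n^2}{1+S_n}-\lambda_nc(y_n)^+.$$

**Step 3.** If $\beta'_n\ge0$ and (3.1) holds, put $\lambda_{n+1}=\lambda_n$ and $\beta_{n+1}=\beta_n'$. Otherwise put $\lambda_{n+1}=\lambda_n/2$ and $\beta_{n+1}=\sqrt{\lambda_{n+1}}$. Increase $n$ by one and return to Step 1.

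**Remark 3.3**

- In $\mathbb R^d$ the Lipschitz condition on $c$ is automatic. The point $\hat x$ need not be known.
- The hypothesis $\|Ax\|\le K_0\|c'(x)\|$ of Alakoya and Mewomo (2024) implies Slater's condition unless $A$ vanishes on $\partial C$. Indeed, without a Slater point every point of $C$ minimizes $c$.
- The number $\beta_n$ is an allowance for constraint violation, and the step is halved when it runs out. The normalization by $1+S_n$ is borrowed from the analysis of AdaGrad-type methods; see, e.g., Bach and Levy (2019).

## 4 Convergence Analysis

We begin with two standard estimates; compare Lemmas 4.2 and 4.5 of Alakoya and Mewomo (2024).

**Lemma 4.1** *If (3.1) holds, then $\|x_{n+1}-y_n\|\le\delta_n/2$ and, for all $q\in C$,*

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\tfrac34\delta_n^2+2\lambda_n\langle Aq,q-y_n\rangle. \tag{4.1}$$

*For each $p\in VI(C,A)$ there is $\eta\ge0$ such that, for all $y\in H$,*

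$$\langle Ap,p-y\rangle\le\min\{\|Ap\|\rho(y),\ \eta\,c(y)^+\}. \tag{4.2}$$

*Proof* The first claim holds because $P_{C_n}$ is nonexpansive. Since $q\in C_n$, the projection inequality for $x_{n+1}$ gives

$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&\|x_n-q\|^2-\delta_n^2-\|x_{n+1}-y_n\|^2+2\lambda_n\langle Ay_n,q-y_n\rangle\\&+2\langle x_n-\lambda_nAy_n-y_n,\,x_{n+1}-y_n\rangle.\end{aligned}$$

By the projection inequality for $y_n$, the last term is at most

$$2\lambda_n\langle Ax_n-Ay_n,x_{n+1}-y_n\rangle\le\tfrac14\delta_n^2+\|x_{n+1}-y_n\|^2.$$

Monotonicity now gives (4.1). The first bound in (4.2) follows from $\langle Ap,p-P_Cy\rangle\le0$. The second is trivial if $Ap=0$. Otherwise $c(p)=0$, and (2.1) gives $-Ap=\eta g$ with $g\in\partial c(p)$, so the subgradient inequality applies. $\square$

**Lemma 4.2** *Let $\{\lambda_n\}$ be bounded. If $x_n\rightharpoonup\bar x$ and $\delta_n/\lambda_n\to0$ along a subsequence, then $\bar x\in VI(C,A)$.*

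*Proof* Along the subsequence $c(x_n)\le\|g_n\|\delta_n\to0$, so $\bar x\in C$. For $q\in C$, monotonicity and the definition of $y_n$ give

$$\langle Aq,q-x_n\rangle\ge\langle Ax_n,q-x_n\rangle\ge-\|Ax_n\|\delta_n-\frac{\delta_n}{\lambda_n}\|q-y_n\|.$$

Pass to the limit and use Lemma 2.3. $\square$

By (4.1) and (4.2), the main task is to bound $\sum_n\rho(y_n)$. Earlier proofs control the violation at each step through the Lipschitz constant of $c'$. We show instead that the violation contracts outside $C$, and that the iterates leave $C$ almost tangentially unless they have stayed inside for a long time.

**Lemma 4.3** *Let $C$ be uniformly smooth and $B$ bounded. There is $K$ such that, whenever $x\in B\setminus\operatorname{int}C$, $g\in\partial c(x)$ and $c(x)+\langle g,z-x\rangle\le0$,*

$$\rho(z)\le(1-\kappa/2)\rho(x)+K\Omega(\|z-x\|).$$

*Proof* Put $e=g/\|g\|$ and $\gamma=c(x)/\|g\|\ge\kappa\rho(x)$. The half-space contains $C$, so

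$$\rho(x+v)\ge\gamma+\langle e,v\rangle\quad\text{for all }v\in H.$$

Suppose $e\ne\nu(x)$, and let $v$ have length $t>0$ and the direction of $e-\nu(x)$. Then $\langle e,v\rangle>0$, so $x+v\notin C$. Comparing the last display with (2.3) gives

$$\|e-\nu(x)\|\le\rho(x)/t+\omega(t)\qquad(t>0). \tag{4.3}$$

This is also true when $e=\nu(x)$.

We may assume $z\notin C$, so that $s=\|z-x\|>0$. Since $\langle e,z-x\rangle\le-\gamma$, (2.3) yields

$$\rho(z)\le(1-\kappa)\rho(x)+s\|e-\nu(x)\|+\Omega(s).$$

Now use (4.3) with $t=2s/\kappa$. $\square$

**Lemma 4.4** *Let $C$ be uniformly smooth and $B$ bounded. For $a\le n\le b$, suppose that $\lambda_n=\lambda\le\Lambda$, $x_n\in B$, $\|Ax_n\|\le M$ and (3.1) holds. Let $I=\{n\in[a,b]:x_n\in\operatorname{int}C\}$, and suppose that $\|Ax_n\|\ge m>0$ for $n\in I$. Then*

$$\sum_{n=a}^b\rho(y_n)\le K\Big(\rho(x_a)+\lambda+\sum_{n=a}^b\Omega(\delta_n)\Big), \tag{4.4}$$

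*where $K$ depends only on $c,B,L,\Lambda,M,m$. If $I=\emptyset$, the term $\lambda$ can be omitted and $K$ depends only on $c$ and $B$.*

*Proof* Since $\delta_n\le\rho(x_n)+\lambda M$, we may enlarge $M$ so that also $\|Ay_n\|\le M$. Put $\Sigma=\lambda+\sum_{n=a}^b\Omega(\delta_n)$.

*Steps from outside.* For $n\notin I$, Lemma 4.3 and $\|x_{n+1}-x_n\|\le\frac32\delta_n$ give

$$\max\{\rho(y_n),\rho(x_{n+1})\}\le(1-\kappa/2)\rho(x_n)+K\Omega(\delta_n). \tag{4.5}$$

*The number of interior iterates.* Let $n\in I$ and $n>a$. Then $x_n$ is interior to $C_{n-1}$, so

$$x_n=x_{n-1}-\lambda Ay_{n-1}. \tag{4.6}$$

Hence $\frac12\delta_{n-1}\le\lambda\|Ay_{n-1}\|\le\frac32\delta_{n-1}$, and

$$\lambda m\le\lambda\|Ay_{n-1}\|+\lambda L\|x_n-y_{n-1}\|\le K\delta_{n-1}.$$

Thus $\Omega(\lambda)\le K\Omega(\delta_{n-1})$, and consequently

$$|I|\,\Omega(\lambda)\le K\Sigma. \tag{4.7}$$

*Steps from inside.* For $n\in I$, both $\delta_n$ and $\|x_{n+1}-x_n\|$ are at most $\lambda M$. In particular,

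$$\rho(y_n)\le\rho(x_{n+1})+\lambda L\delta_n\le\rho(x_{n+1})+K\Omega(\lambda). \tag{4.8}$$

Let $\{i,\dots,j\}$ be a maximal run of consecutive indices in $I$, of length $k$. Then $\rho(x_{n+1})=0$ for $i\le n<j$. If $i=a$, we simply use $\rho(x_{j+1})\le\lambda M$.

Let $i>a$. We have $\langle\nu(x),q-x\rangle\le0$ for $q\in C$ and $x\notin C$, and by continuity also for $x\in\partial C$. So (4.6) gives

$$\langle\nu(x_{i-1}),-Ay_{i-1}\rangle\le0.$$

Put $z=x_j-\lambda Ay_j$. Since $x_{j+1}=P_{C_j}z$ and $C\subset C_j$, we have $\rho(x_{j+1})\le\rho(z)$. Both $\|z-x_{i-1}\|$ and $\|y_j-y_{i-1}\|$ are at most $2k\lambda M$. If $z\notin C$, then (2.3) and the last display give

$$\rho(z)\le\lambda\langle\nu(z),-Ay_j\rangle\le\lambda\big(M\omega(2k\lambda M)+2kL\lambda M\big)\le Kk\,\Omega(\lambda).$$

Adding over all runs and using (4.7) and (4.8), we obtain

$$\sum_{n\in I}\big(\rho(x_{n+1})+\rho(y_n)\big)\le K\Sigma. \tag{4.9}$$

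*Summation.* By (4.5) and (4.9),

$$\sum_{n=a}^b\rho(x_{n+1})\le(1-\kappa/2)\sum_{n=a}^b\rho(x_n)+K\Sigma.$$

Hence $\sum_{n=a}^b\rho(x_n)\le K(\rho(x_a)+\Sigma)$. A second use of (4.5) and (4.9) gives (4.4). If $I=\emptyset$, only (4.5) is needed. $\square$

We can now treat constant steps.

**Theorem 4.5** *Suppose that a ball rolls freely inside $C\subset H$, and let $\lambda_n\equiv\lambda$.*

*(i) Let $R,M,m>0$. Suppose that $\|x_0\|\le R$, that some solution $p$ satisfies $\|p\|\le R$ and $\|Ap\|\le M$, and that $\|Ax\|\ge m$ on $C\cap4R\mathbb B$. There are $\bar\lambda,K>0$, depending only on $c,L,R,M,m$, such that for $\lambda\le\bar\lambda$ the sequence $\{x_n\}$ converges weakly to a solution. Moreover, $\bar y_N=\frac1N\sum_{n<N}y_n$ satisfies*

$$\rho(\bar y_N)\le\frac KN,\qquad\langle Aq,\bar y_N-q\rangle\le\frac{\|x_0-q\|^2}{2\lambda N}\quad(q\in C).$$

*(ii) If $A$ has a zero in $C$, then $\{x_n\}$ converges weakly to a solution for every $\lambda\le1/(2L)$.*

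*In particular, for each $A$ and each bounded set of starting points, all sufficiently small constant steps give weak convergence to a solution.*

*Proof* (i) Let $B=4R\mathbb B$ and $\lambda\le\min\{1,1/(2L)\}$. On $B$ we have $\|Ax\|\le M+5LR$. Suppose that $x_0,\dots,x_N\in B$. Since $\Omega(t)\le Kt^2$, Lemma 4.4 gives

$$\sum_{n\le N}\rho(y_n)\le K_1(1+S_N),$$

with $K_1$ depending only on $c,L,R,M,m$. By (4.1) and (4.2),

$$\|x_{N+1}-p\|^2\le4R^2-\tfrac34S_N+2\lambda MK_1(1+S_N).$$

If $2\lambda MK_1\le\min\{1/4,5R^2\}$, it follows that

$$\|x_{N+1}-p\|^2+\tfrac12S_N\le9R^2.$$

So $x_{N+1}\in B$, and by induction these bounds hold for all $N$. Thus $\sum\delta_n^2\le18R^2$ and $\sum\rho(y_n)\le K$.

By (4.1) and (4.2), the distance from $x_n$ to each solution converges. Lemmas 4.2 and 2.4 give weak convergence. The two rates follow from the convexity of $\rho$ and from summing (4.1).

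(ii) Let $Z=C\cap A^{-1}(0)$. By (4.1), $\|x_n-q\|$ is nonincreasing for each $q\in Z$, and $\sum\delta_n^2<\infty$. All weak cluster points are solutions by Lemma 4.2. It remains to show that $\|x_n-p\|$ converges for each solution $p$.

Let $I=\{n\ge1:x_n\in\operatorname{int}C\}$. If $I$ is finite, Lemma 4.4 gives $\sum\rho(y_n)<\infty$, and we are done.

Let $I$ be infinite. By (4.6), $Ax_n\to0$ along $I$. Lemmas 2.3 and 2.4 show that $x_n\rightharpoonup\bar x\in Z$ along $I$. The difference $\|x_n-p\|^2-\|x_n-\bar x\|^2$ is a continuous affine function of $x_n$, so $\|x_n-p\|$ converges along $I$.

For successive elements $i<j$ of $I$, the last part of Lemma 4.4 gives

$$\sum_{n=i}^{j-1}\rho(y_n)\le K\Big(\delta_i+\sum_{n>i}\delta_n^2\Big)=:\varepsilon_i\to0.$$

Hence, for $i\le n\le j$,

$$\|x_j-p\|^2-K\varepsilon_i\le\|x_n-p\|^2\le\|x_i-p\|^2+K\varepsilon_i.$$

So the whole sequence $\|x_n-p\|$ converges.

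Finally, if $A$ has no zero in $C$, then by Lemma 2.3 and weak compactness, $\|Ax\|$ is bounded away from zero on bounded subsets of $C$. So either (i) or (ii) applies. $\square$

**Theorem 4.6** *Let $\{x_n\}$ be generated by Algorithm 3.2.*

*(i) If $H=\mathbb R^d$ and $C$ is uniformly smooth, in particular if $C$ is compact and has no corners, then $\{x_n\}$ converges to a solution.*

*(ii) If a ball rolls freely inside $C\subset H$ and $A$ has no zero in $C$, then $\lambda_n$ is eventually constant and $\{x_n\}$ converges weakly to a solution.*

*Proof* Let $\mathcal R$ be the set of indices at which the step is halved. Then $\sum_{n\in\mathcal R}\lambda_n\le2\lambda_0$. The test (3.1) fails only finitely often, so it holds for all $n\ge n_0$, say. Call a maximal interval of indices with the same step a *stage*. Adding the relations of Step 2 within each stage gives

$$\sum_{n\le N,\ n\notin\mathcal R}\lambda_nc(y_n)^+\le\sum_{j\ge0}\sqrt{2^{-j}\lambda_0}+\sum_{n\le N}\frac{\delta_n^2}{1+S_n}\le K+\log(1+S_N). \tag{4.10}$$

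Fix a solution $p$ and put $E_n=\|x_n-p\|^2+\frac12S_{n-1}$. For $n\ge n_0$, (4.1) gives

$$E_{n+1}\le E_n-\tfrac14\delta_n^2+2\lambda_n\langle Ap,p-y_n\rangle.$$

For $n\notin\mathcal R$ we bound the last term by $2\eta\lambda_nc(y_n)^+$. For $n\in\mathcal R$ we use $\|p-y_n\|\le\|x_n-p\|+\delta_n$ and Young's inequality to get $E_{n+1}\le(1+\lambda_n)E_n+K\lambda_n$. Together with (4.10), this yields

$$\tfrac12S_N\le E_{N+1}\le K\big(1+\log(1+S_N)\big).$$

Therefore $\{S_n\}$, $\{x_n\}$ and $\{y_n\}$ are bounded, and $\sum_n\lambda_nc(y_n)^+<\infty$. By (4.1) and (4.2), the distance from $x_n$ to each solution converges. If $\mathcal R$ is finite, Lemmas 4.2 and 2.4 finish the proof.

Suppose that $\mathcal R$ is infinite, and assume first that $\|Ax_n\|\ge m>0$ for all large $n$ with $x_n\in C$. A late stage $[a,b]$, with step $\lambda$, ends because $\beta_b'<0$. By Lemma 4.4,

$$\sqrt\lambda+\sum_{n=a}^b\frac{\delta_n^2}{1+S_n}<\lambda\sum_{n=a}^bc(y_n)^+\le K\lambda\Big(1+\sum_{n=a}^b\delta_n\omega(\delta_n)\Big),$$

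where $K$ does not depend on the stage. Since $K\lambda\le\sqrt\lambda$ for small $\lambda$, every late stage contains an index $n$ with

$$0<\delta_n/\lambda_n<K\omega(\delta_n). \tag{4.11}$$

In case (ii), such an $m$ exists and $\omega(t)\le Kt$. Then (4.11) bounds $\lambda_n$ away from zero, a contradiction. So $\mathcal R$ is finite.

In case (i), (4.11), $\delta_n\to0$ and Lemma 4.2 give a cluster point that is a solution. If no such $m$ exists, some cluster point is a zero of $A$ in $C$, which is again a solution. The distance from $x_n$ to this point converges, so it converges to zero. $\square$

We turn to necessity. **For the rest of this section, $H=\mathbb R^d$ and $C$ is compact.**

The cycles we construct lie in $\{\rho<1\}$. Let $G$ bound the subgradients of $c$ on $\{\rho\le2\}$. Replacing $c$ by $\inf_z\{c(z)+G\|\cdot-z\|\}$ changes neither $C$ nor the values of $c$ on $\{\rho\le2\}$. So in Lemmas 4.7–4.9 we may assume that $c$ is $G$-Lipschitz.

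Put $G_0=|c(\hat x)|/(1+\operatorname{diam}C)$. Taking $z=\hat x$ in the definition of $\Gamma(y)$ gives

$$G_0\le\|g\|\le G\qquad\text{for }g\in\Gamma(y),\ \rho(y)\le1. \tag{4.12}$$

Applying this at $P_Cx$, together with (2.1), we get

$$c(x)\ge G_0\rho(x)\qquad\text{for }x\notin\operatorname{int}C. \tag{4.13}$$

For linearly independent vectors $g,g'$, let $\theta\in(0,\pi)$ be the angle between them, and write

$$e=\frac g{\|g\|},\quad e'=\frac{g'}{\|g'\|},\quad\tau=\frac{e-\cos\theta\,e'}{\sin\theta},\quad\tau'=\frac{e'-\cos\theta\,e}{\sin\theta}.$$

Then $\tau\perp e'$ and $\tau'\perp e$ are unit vectors, and $\langle e,\tau\rangle=\langle e',\tau'\rangle=\sin\theta$. The parallelogram spanned by $g$ and $g'$ has area $\|g\wedge g'\|=\|g\|\|g'\|\sin\theta$.

**Lemma 4.7** *Let $g,g'\in\Gamma(y)$ be linearly independent, and let $\sigma,\sigma'\ge0$ be not both zero. Suppose that $x=y+\sigma\tau$ and $x'=y+\sigma'\tau'$ satisfy*

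$$c(x)=\langle g,x-y\rangle,\qquad c(x')=\langle g',x'-y\rangle, \tag{4.14}$$

*and that*

$$\sigma+\sigma'\cos\theta\ge0,\qquad\sigma'+\sigma\cos\theta\ge0. \tag{4.15}$$

*Then $x\ne x'$, and $x,x',x,x',\dots$ is a TSEGM sequence for a constant operator of norm one and a constant step $\lambda\le2(\sigma+\sigma')/\sin\theta$.*

*Proof* By (4.14), $g\in\partial c(x)$. The corresponding half-space is $\{z:\langle e,z-y\rangle\le0\}$, and $x'$ lies on its boundary. The same holds with primed and unprimed quantities exchanged.

Let $\mu$ and $\mu'$ be the left-hand sides in (4.15), divided by $\sin\theta$. Then $x-x'=\mu e-\mu'e'$ and $0<\mu+\mu'\le2(\sigma+\sigma')/\sin\theta$. In particular $x\neq x'$. The nonzero vector $u=\mu e+\mu'e'$ satisfies

$$x+u=x'+2\mu e,\qquad x'+u=x+2\mu'e'.$$

So $x+u$ projects to $x'$, and $x'+u$ projects to $x$. Take $A\equiv-u/\|u\|$ and $\lambda=\|u\|$. $\square$

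The contact conditions (4.14) turn out to be the optimality conditions for maximizing the area $\|g\wedge g'\|$. This produces cycles for an arbitrary $c$. The remaining work is to make the step small.

**Lemma 4.8** *If $C$ has a corner, then Lemma 4.7 yields cycles in $\{\rho<1\}$ with arbitrarily small $\lambda$.*

*Proof* Let $p$ be a corner. By (2.1), $\partial c(p)$ contains two linearly independent vectors; they cannot be opposite, since $C$ has interior points. For $\varepsilon\in(0,1)$ put $o=p+\varepsilon(\hat x-p)$. With constants independent of $\varepsilon$, the set $C$ contains a ball of radius $\varepsilon/K$ about $o$. Consider the problem

$$\text{maximize}\quad\frac{\|g\wedge g'\|}{\|y-o\|}\quad\text{over }y\in\mathbb R^d,\ \ g,g'\in\Gamma(y). \tag{4.16}$$

The feasible set is closed, the numerator is at most $G^2$, and the denominator is at least $\varepsilon/K$. The choice $y=p$ gives a value of at least $1/(K\varepsilon)$. So a maximizer exists, and it satisfies

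$$\|y-o\|\le K\varepsilon,\qquad\|g\wedge g'\|\ge1/K,\qquad\sin\theta\ge1/K.$$

Put $\ell=\langle g,\cdot-y\rangle$ and $\ell'=\langle g',\cdot-y\rangle$. By maximality, $y$ is the point of $\{\ell=\ell'=0\}$ nearest to $o$. Hence $y-o=\alpha e+\alpha'e'$ for some real $\alpha,\alpha'$. Since $\ell(o),\ell'(o)\le c(o)<0$,

$$\alpha+\alpha'\cos\theta>0,\qquad\alpha'+\alpha\cos\theta>0. \tag{4.17}$$

Let $\ell+\varphi$ be any affine minorant of $c$. For small $t\ge0$, the minorants $\ell+t\varphi$ and $\ell'$ both vanish at a point

$$y_t=y-\Big(\frac{t\varphi(y)}{\|g\|\sin\theta}+O(t^2)\Big)\tau.$$

So $(y_t,\,g+t\nabla\varphi,\,g')$ is feasible in (4.16). At $t=0$, the logarithmic derivatives of the numerator and the denominator are, respectively,

$$\frac{\langle\nabla\varphi,\tau\rangle}{\|g\|\sin\theta}\qquad\text{and}\qquad-\frac{\alpha\varphi(y)}{\|g\|\,\|y-o\|^2}.$$

Maximality therefore gives

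$$\langle\nabla\varphi,\tau\rangle+\frac{\alpha\sin\theta}{\|y-o\|^2}\,\varphi(y)\le0.$$

The choice $\varphi=-1$ shows that $\alpha\ge0$. Put $\sigma=\|y-o\|^2/(\alpha\sin\theta)\in(0,\infty]$. For finite $s\in[0,\sigma]$ we then have

$$\varphi(y+s\tau)\le(1-s/\sigma)\varphi(y)\le(1-s/\sigma)c(y).$$

Taking the supremum over all affine minorants gives

$$0\le(c-\ell)(y+s\tau)\le(1-s/\sigma)\,c(y). \tag{4.18}$$

The same statements hold for the primed quantities. Now let $\varepsilon\to0$, so that $y\to p$.

*Case 1: $\sigma$ and $\sigma'$ both tend to zero.* Then (4.18) with $s=\sigma$, and its primed version, give (4.14). Since $\sigma/\sigma'=\alpha'/\alpha$, (4.17) gives (4.15). Lemma 4.7 yields cycles tending to $p$, with $\lambda\to0$.

*Case 2: along a sequence, one of them, say $\sigma$, is at least some $s_0>0$.* We may assume that $g$ and $g'$ converge to linearly independent vectors $\bar g,\bar g'\in\partial c(p)$. We have

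$$\frac{\alpha}{\|y-o\|}=\frac{\|y-o\|}{\sigma\sin\theta}\to0,\qquad\text{and hence}\qquad\frac{\alpha'}{\|y-o\|}\to1.$$

By (4.17), the limiting angle satisfies $\cos\bar\theta\ge0$. Since $c(y)\to0$, (4.18) gives $c(p+s\bar\tau)=s\langle\bar g,\bar\tau\rangle$ for $0\le s\le s_0$. Apply Lemma 4.7 to $\bar g,\bar g'\in\Gamma(p)$, with $\sigma'=0$ and arbitrarily small $\sigma>0$. $\square$

**Lemma 4.9** *If $C$ has no corner and no ball rolls freely inside $C$, then Lemma 4.7 yields cycles in $\{\rho<1\}$ with arbitrarily small $\lambda$.*

*Proof* Here $d\ge2$, because a ball rolls freely inside any nondegenerate interval. Fix $r>0$. In this proof, $K$ depends only on $G$ and $G_0$. We construct a cycle with $\lambda\le Kr$.

*A point of large curvature.* Let $h$ be the support function of $C$. Suppose that its Hessian dominates that of $r\|\cdot\|$ almost everywhere. By Lemma 2.5, $h-r\|\cdot\|$ is then convex on every segment avoiding the origin, and by continuity it is convex everywhere. So it is the support function of a set $D$ with $C=D+r\mathbb B$, which is excluded.

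By homogeneity, there is therefore a unit vector $v$ at which $h$ has a second-order expansion, with Hessian $Q\succeq0$, such that $\langle Q\zeta,\zeta\rangle<r$ for some unit vector $\zeta\perp v$. Translate the problem so that $\nabla h(v)=0$. Then $0\in\partial C$, its only outer unit normal is $v$, and

$$h\ge0,\qquad h(v+\xi)=\tfrac12\langle Q\xi,\xi\rangle+o(\|\xi\|^2). \tag{4.19}$$

For $\varepsilon>0$ put

$$y=\varepsilon v,\qquad X_\varepsilon=\{\xi\perp v:h(v+\xi)\le\varepsilon\},\qquad\vartheta=\sup_{\xi\in X_\varepsilon}\|\xi\|.$$

As $\varepsilon\downarrow0$, the closed convex sets $X_\varepsilon$ decrease to $\{0\}$, so $\vartheta\to0$. From now on $\varepsilon$ is sufficiently small. By (4.19), $\sqrt{\varepsilon/r}\,\zeta\in X_\varepsilon$, so

$$\varepsilon\le r\vartheta^2. \tag{4.20}$$

*A pair of maximal area.* Each $g\in\Gamma(y)$ is nonzero and satisfies $0\le h(g)\le\varepsilon\langle g,v\rangle$. As $h$ vanishes only on $\mathbb R_+v$, the vector $g$ is a positive multiple of $v+\xi$ for some $\xi\in X_\varepsilon$.

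Conversely, let $\xi\in X_\varepsilon$. By (2.1), a positive multiple $g$ of $v+\xi$ is a subgradient of $c$ at some $b\in\partial C$. Since $\langle g,b\rangle\le\langle g,y\rangle$, we have $g\in\Gamma(y)$.

Let $g,g'\in\Gamma(y)$ maximize $\|g\wedge g'\|$, and let $\xi,\xi'\in X_\varepsilon$ correspond to them. Compare this pair with one that corresponds to $0$ and to an element of $X_\varepsilon$ of norm $\vartheta$. By (4.12),

$$\sin\theta\ge\frac{G_0^2}{2G^2}\,\vartheta,\qquad\text{while}\qquad\theta\le2\vartheta<\frac\pi2. \tag{4.21}$$

For every $g_1\in\Gamma(y)$ we have $\|g_1\wedge g'\|\ge\|g'\|\langle g_1,\tau\rangle$, with equality for $g_1=g$. So $g$ maximizes $\langle\cdot,\tau\rangle$ on $\Gamma(y)$, and Lemma 2.6 gives

$$\inf_{s>0}\frac{c(y+s\tau)}s=\langle g,\tau\rangle\le G\sin\theta. \tag{4.22}$$

*Location of the contact points.* Put $k=4G/G_0$ and $\tilde\xi=k\xi-(k-1)\xi'$. By (4.19) and (4.20), both $\langle Q\xi,\xi\rangle$ and $\langle Q\xi',\xi'\rangle$ are at most $3r\vartheta^2$. Hence $\langle Q\tilde\xi,\tilde\xi\rangle\le12k^2r\vartheta^2$, and $\|\tilde\xi\|\le2k\vartheta\le1$. By (4.19) and (4.21),

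$$h(v+\tilde\xi)\le7k^2r\vartheta^2\le Kr\sin^2\theta.$$

Since $\tau\perp v+\xi'$ and $\langle v+\xi,\tau\rangle\ge\sin\theta$, we get for $s>0$

$$2\rho(y+s\tau)\ge\langle v+\tilde\xi,y+s\tau\rangle-h(v+\tilde\xi)\ge ks\sin\theta-Kr\sin^2\theta.$$

The point $y+s\tau$ lies outside $C$ by (4.22). So (4.13) gives

$$\frac{c(y+s\tau)}s\ge2G\sin\theta-\frac{Kr\sin^2\theta}s.$$

The left-hand side also tends to infinity as $s\downarrow0$, because $c(y)>0$. Hence the infimum in (4.22) is attained at some $\sigma\in(0,Kr\sin\theta]$. In the same way we obtain $\sigma'\in(0,Kr\sin\theta]$.

These numbers satisfy (4.14), and (4.15) holds because $\theta<\pi/2$. Lemma 4.7 gives a cycle with $\lambda\le Kr$. Its points tend to $0\in C$ as $\varepsilon\to0$. $\square$

We are now ready to state the main result.

**Theorem 4.10** *Let $c:\mathbb R^d\to\mathbb R$ be convex and negative somewhere, and let $C=\{c\le0\}$ be compact. The following are equivalent.*

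*(a) A ball rolls freely inside $C$.*

*(b) For all $L,R>0$ and $0<m\le M$ there is $\bar\lambda>0$ with the following property. If $A$ is monotone and $L$-Lipschitz and $m\le\|Ax\|\le M$ on $C$, then every TSEGM sequence with $\|x_0\|\le R$ and constant step $\lambda\le\bar\lambda$ converges to a point of $VI(C,A)$.*

*(c) There is $\bar\lambda>0$ such that no constant operator of norm one has a TSEGM sequence of least period two in $\{\rho<1\}$ with a constant step $\lambda\le\bar\lambda$.*

*In particular, whether (b) holds depends only on $C$ and not on the function $c$.*

*Proof* Solutions exist because $C$ is compact. So Theorem 4.5(i), with $R$ enlarged to satisfy $C\subset R\mathbb B$, shows that (a) implies (b). Taking $m=M=1$ and $R$ large shows that (b) implies (c). If (a) fails, then (c) fails by Lemma 4.8 or Lemma 4.9. $\square$

## 5 Examples

**Example 5.1** In $\mathbb R^2$, let $c(x)=|x_1|+x_2$ and $A\equiv(0,-1)$. The only solution is $0$. For every $\lambda>0$, the TSEGM started at $(\lambda/2,\lambda/2)$ alternates between the points $(\pm\lambda/2,\lambda/2)$.

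**Example 5.2** Let $d\ge2$. A ball rolls freely inside every ellipsoid and every $\ell_p$-ball with $2\le p<\infty$. No ball rolls freely inside a polytope or an $\ell_p$-ball with $1\le p<2$; see Liu and Grimmer (2023). So property (b) of Theorem 4.10 holds for every Slater description of the former sets, and for no Slater description of the latter.

Self-adaptive steps in this literature are typically nonincreasing or, as in Alakoya and Mewomo (2024), satisfy $\lambda_{n+1}\le\lambda_n+\phi_n$ with $\sum\phi_n<\infty$. The next theorem shows that no rule of this kind, with prescribed $\lambda_0$ and $\{\phi_n\}$, makes (1.3) converge on all sets with corners.

**Theorem 5.3** *For every $\Lambda>0$ there are a piecewise affine convex function $c$ on $\mathbb R^5$ with a Slater point, for which $C$ is a box, a monotone Lipschitz operator $A$ with $VI(C,A)=\{0\}$, and a point $x_0\in C$ with the following property. If each $g_n$ is the gradient of an active affine piece, and the positive steps satisfy*

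$$\lambda_0+\sum_{n\ge0}(\lambda_{n+1}-\lambda_n)^+\le\Lambda,$$

*then the TSEGM sequence satisfies $\|x_n\|\ge1/8$ for all $n$.*

*Proof* We choose a small $w>0$ and then a small $\varepsilon\in(0,w^2]$. Multiplying $A$ by a positive constant rescales the steps, so it suffices to treat $\Lambda=\varepsilon$. All constants in $O(\cdot)$ are absolute.

Write $x=(z,s)\in\mathbb R^2\times\mathbb R^3$, and put

$$Jz=(-z_2,z_1),\qquad Dz=z-P_{\frac14\mathbb B}z,\qquad f(z)=(1-z_1,\,1-z_1,\,1+z_1).$$

Define

$$c(x)=\max\{s_1,\,s_2,\,ws_3,\,\|x\|_\infty-1\},$$

$$A(z,s)=\big(Jz+Dz+(s_3-s_1-s_2,\,0),\ -f(z)\big).$$

Then $C=[-1,1]^2\times[-1,0]^3$. The operator $A$ is the sum of a constant, a skew linear map and the monotone map $(Dz,0)$, so it is monotone and Lipschitz.

The origin is a solution. Any solution satisfies $0\ge\langle Ax,x\rangle=\langle Dz,z\rangle-s_1-s_2-s_3$. This forces $s=0$ and $\|z\|\le1/4$, and then $Jz=0$. So $VI(C,A)=\{0\}$.

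Start from $z=(1/4,0)$ and $s=0$. Write $x_n=(z(n),s(n))$ and $y_n=(\tilde z(n),\tilde s(n))$. Put $\lambda_n=0$ for $n<0$, and $\bar\lambda_n=\max_{n-4\le k\le n}\lambda_k$. Then $\lambda_n\le\varepsilon$ and $\sum_{n\in\mathbb Z}|\lambda_{n+1}-\lambda_n|\le2\varepsilon$.

*Step 1: a priori bounds.* We show by induction that

$$\|z(n)\|\le\tfrac12,\qquad0\le s_1(n),s_2(n)\le2(\lambda_{n-1}+\lambda_{n-2}+\lambda_{n-3}),\qquad0\le s_3(n)\le8\bar\lambda_n/w. \tag{5.1}$$

Suppose this holds up to time $n$. Then $s(n)=O(w)$, and the chosen active piece is one of the first three, say number $i_n$. Thus $C_n=\{s_{i_n}\le0\}$. Both $\tilde z(n)$ and $z(n+1)$ equal $z(n)+O(\lambda_n)$, and the entries of $f(z(n))$ and $f(\tilde z(n))$ lie in $[1/3,2]$. The vectors $\tilde s(n)$ and $s(n+1)$ are obtained from

$$s(n)+\lambda_nf(z(n))\qquad\text{and}\qquad s(n)+\lambda_nf(\tilde z(n)),$$

respectively, by resetting coordinate $i_n$ to zero.

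After a reset the other two coordinates are positive, so no coordinate is reset twice in succession. Coordinates 1 and 2 receive equal increments, so their resets alternate. Each of them is therefore reset in any four consecutive steps, which gives their bound at time $n+1$. The bound on $s_3(n+1)$ follows because either $i_n=3$ or $ws_3(n)\le\max\{s_1(n),s_2(n)\}$. Finally,

$$\tfrac12\|z(n+1)\|^2-\tfrac12\|z(n)\|^2=-\lambda_n\langle D\tilde z(n),\tilde z(n)\rangle-\lambda_n\tilde z_1(n)\tilde s_3(n)+O(\lambda_n\bar\lambda_n). \tag{5.2}$$

The last two terms are $O(w\lambda_n)$. So for small $w$ the right-hand side is negative when $\|z(n)\|\ge1/3$. This completes the induction.

*Step 2: blocks.* Suppose that $N$ is the first index with $\|z(N)\|<1/8$. Let $N_0$ be the last earlier index with $\|z(N_0)\|\ge1/5$. For $N_0\le n<N$ we have $\|z(n)\|\ge1/8$ and $D\tilde z(n)=0$. As in the classical method of averaging, we add a corrector to the energy:

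$$W(n)=\tfrac12\|z(n)\|^2-\frac{\lambda_n}{2w}U(z(n)),\qquad U(z)=z_2-\tfrac12z_1z_2.$$

Cut $[N_0,N]$ into blocks $[a,b]$ at the indices with $i_n=3$. For each block put

$$\lambda=\max_{a-4\le n\le b}\lambda_n,\qquad V=\sum_{n=a-4}^{b-1}|\lambda_{n+1}-\lambda_n|,\qquad T=\sum_{n=a}^{b-1}\lambda_n.$$

Each difference is counted for at most five blocks, so the numbers $V$ add up to at most $10\varepsilon$.

Since $s_3(b)\ge(T-\lambda_a)/3$, (5.1) gives $T=O(\lambda/w)$. So $z$ varies by $O(\lambda/w)=O(w)$ on the block, and $W(b)-W(a)=O(\lambda/w)$. This is $O(\varepsilon/w)$ for the first and last blocks, and it is $O(V/w^2)$ for each block with $V\ge w\lambda$.

*Step 3: the remaining blocks.* Here $i_a=i_b=3$, and all steps equal $(1+O(w))\lambda$. Write $z=z(a)$ and $f=f(z)$. For $a<n\le b$,

$$s_3(n)=(1+O(w))(n-a-1)\lambda f_3,\qquad\max\{s_1(n),s_2(n)\}\ge(1-O(w))\lambda f_1.$$

For $n\ge a+3$ the two preceding steps reset coordinates 1 and 2, so this maximum equals $(1+O(w))\lambda f_1$. The condition $i_b=3$ gives $b-a\ge(1-O(w))f_1/(wf_3)\ge4$. The condition $i_{b-1}\ne3$ gives the matching upper bound. Thus

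$$b-a=(1+O(w))\frac{f_1}{wf_3}.$$

Since $\tilde s_3(n)=(1+O(w))(n-a)\lambda f_3$ for $a\le n<b$, we obtain

$$\sum_{n=a}^{b-1}\lambda_n\tilde s_3(n)=(1+O(w))\frac{\lambda Tf_1}{2w}.$$

Summing (5.2) and using $f_1=1-z_1$ gives

$$\tfrac12\|z(b)\|^2-\tfrac12\|z(a)\|^2=\frac{\lambda T}{2w}\big(z_1^2-z_1+O(w)\big).$$

On the other hand, $z(b)-z(a)=T(-Jz+O(w))$, so

$$U(z(b))-U(z(a))=T\big(z_1^2-z_1-\tfrac12\|z\|^2+O(w)\big).$$

Since $\|z\|\ge1/8$, it follows for small $w$ that

$$W(b)-W(a)=\frac{\lambda T}{2w}\Big(\tfrac12\|z\|^2+O(w)\Big)+O(V/w)\ge-O(V/w).$$

Adding over all blocks gives $W(N)\ge W(N_0)-O(\varepsilon/w^2)$. Hence $\frac1{25}-\frac1{64}\le O(\varepsilon/w^2)$, which is false for small $\varepsilon$. So $\|z(n)\|\ge1/8$ for all $n$. $\square$

## 6 Conclusion

We have determined when the method of Censor, Gibali and Reich works with a constant step, for compact feasible sets in $\mathbb R^d$ under Slater's condition. A uniform step size threshold, in the sense of Theorem 4.10, exists exactly when a ball rolls freely inside the set. Differentiability of $c$ is then unnecessary, and otherwise no Slater description of the set helps. A self-adaptive step extends convergence to all such sets without corners, whereas on a box every step sequence within a prescribed bound on size and total increase can fail.

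Our necessity proof is finite-dimensional, and the operator that produces a cycle may depend on the step. We do not know whether the rolling ball condition is also necessary in infinite-dimensional Hilbert spaces.
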